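# Size-Independent Stability of Combined Heat and Power Networks on Grids of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primary frequency control in a lossless power network supported by a district heating system. Qin and Lestas proved local convergence for two heat pump schemes, without quantifying the region of attraction. We assume first-order generation dynamics, uniformly bounded local parameters, a fixed margin on the equilibrium line angles, and a power graph of polynomial growth. For both schemes, we show that the tolerated error per bus, measured in bus angles, frequencies, marginal costs and average temperature, does not depend on the size of the network. Frequency and power sharing errors decay as $\log t/t$, also uniformly in the size, and this rate is optimal up to the logarithm. No overdamping condition is needed. The growth condition cannot be dropped: on certain trees with $n$ buses, errors that are polynomially small in $n$ prevent convergence to any equilibrium.

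## I. Introduction

Heat pumps allow the thermal inertia of a district heating system to support the frequency of a power grid. Building on the models in [3], [4], Qin and Lestas [1] proposed two schemes for this purpose, in which heat sources respond to the average temperature. Their main result [1, Theorem 5] states that every equilibrium with line angles in $(-\pi/2,\pi/2)$ has a neighbourhood from which all solutions converge to an equilibrium.

For a large grid, the size of this neighbourhood matters. The usual Lyapunov argument confines solutions to a sublevel set of the total energy. An error of size $\epsilon$ at each of $n$ buses can carry energy of order $n\epsilon^2$, while a bounded amount of energy suffices to drive one line angle to $\pi/2$. That argument therefore certifies only errors of order $n^{-1/2}$. To do better, one must show that lightly damped oscillations cannot concentrate on a few lines.

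The extended paper [2] and the recent treatment of secondary control in [5] also give local stability results, without a size-independent neighbourhood. For swing equations alone, regions of attraction on connected graphs are estimated in [6]. Comparisons with first-order dynamics and order-preserving arguments apply to overdamped networks [7], [8], and stability in the maximum norm is known for all-to-all coupling [9]. Infinite first-order networks with summable perturbations are treated in [10]. Our objective is close to that of scalable input-to-state stability [11], and to that of [12] on bounded perturbations of periodic waves. These results do not give a size-independent neighbourhood for sparse, heterogeneous and underdamped grids.

Our contribution is such a neighbourhood for both schemes of [1]. Its radius in the maximum norm depends only on bounds for the local parameters, the angle margin and the polynomial growth of the power graph. The growth exponent is arbitrary, as are the number of heat pumps and the topology of the heating system. Under the same conditions we obtain a nearly optimal uniform rate for frequency and power sharing. We also show by example that bounded degree cannot replace polynomial growth.

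Section II fixes notation and Section III recalls the model. Sections IV and V give the results on stability and power sharing, and Section VI examines their sharpness. Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the maximum norm. The power network is a connected graph $(N_e,E_e)$ with $n$ buses and arbitrarily oriented lines. In its incidence matrix $\mathcal I$, the column of line $(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$. The graph distance, ignoring orientation, is $\operatorname{dist}(i,j)$.

The generator buses form a set $N_e^G$. There are $n_H\ge1$ heat pumps at distinct buses, which form the set $H_e$. The conventional heat sources form a nonempty set $E_h^G$ of edges of the heating network.

## III. Model Formulation

The model is that of [1]. We also allow the time constants and the load buses without inertia that appear in [2].

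### A. Electric power system

The frequencies $\omega_j$ and line angles $\eta_{ij}$ satisfy

$$M_j\dot\omega_j=-p_j^L-p_j^P+p_j^G-D_j\omega_j-(\mathcal Ip)_j,\tag{1a}$$

$$\dot\eta=\mathcal I^T\omega,\qquad p_{ij}=B_{ij}\sin\eta_{ij}-p_{ij}^{\rm nom}.\tag{1b}$$

Here $p^L$ is a constant load, $p^P$ is heat pump consumption and $p^G$ is generation. Terms belonging to absent devices are zero. We assume $D_j\ge0$ and $M_j\ge0$, with $M_j>0$ at generator buses.

### B. Heating system

The vector $T$ of edge and node temperatures satisfies

$$V\dot T=-A_hT+\begin{bmatrix}h^G+h^P-h^L\\ \mathbf 0\end{bmatrix}.\tag{2}$$

The vectors $h^G$, $h^P$ and $h^L$ are the conventional heat supply, the heat pump supply and a constant heat load. The volume matrix $V$ is diagonal and positive definite. The constant matrix $A_h$ satisfies $A_h\mathbf 1=A_h^T\mathbf 1=0$, and $A_h+A_h^T$ is positive semidefinite with kernel spanned by $\mathbf 1$ [4]. The total volume and the average temperature are

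$$\mathcal V=\mathbf 1^TV\mathbf 1,\qquad \bar T=\mathbf 1^TVT/\mathcal V.$$

### C. Generation control

With positive cost coefficients $Q_{e,jj}$ and $Q_{h,jj}$, the sources follow

$$\tau_{e,j}\dot p_j^G=-p_j^G-\omega_j/Q_{e,jj},\qquad j\in N_e^G,\tag{3a}$$

$$\tau_{h,j}\dot h_j^G=-h_j^G-\bar T/Q_{h,jj},\qquad j\in E_h^G.\tag{3b}$$

The cost coefficients form diagonal matrices $Q_e$ and $Q_h$. We put $\kappa=\sum_{j\in E_h^G}1/Q_{h,jj}$.

### D. Heat pump

A pump that consumes $p_j^P$ delivers heat $C_op_j^P$. All pumps use the same one of the following modes.

- **Mode 1 (frequency dependent load).** With $a_{1,j}>0$,
$$p_j^P=a_{1,j}\omega_j,\qquad j\in H_e.\tag{4}$$
- **Mode 2 (converter-linked load).** At each $j\in H_e$, which carries no generator, (1a) is replaced by
$$p_j^P=-(\mathcal Ip)_j,\qquad \omega_j=m\bar T.\tag{5}$$

We write $x=(\eta,\omega,p^G,T,h^G)$.

## IV. Stability of the Combined Heat and Power Network

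In this section we state the main result. Fix a number $\Lambda\ge1$ and an integer $d\ge1$.

**Assumption 1.** The network has an equilibrium $x^*$ with $|\eta_{ij}^*|\le\pi/2-1/\Lambda$ on every line.

**Assumption 2.** We have $n_H\le\Lambda\mathcal V$. The interval $[1/\Lambda,\Lambda]$ contains $C_o$, $m$, $\kappa/\mathcal V$, all $B_{ij}$, all time constants and all nonzero $M_j$. It also contains the total droop

$$\mu_j=D_j+a_{1,j}+1/Q_{e,jj}$$

of each bus governed by (1a).

**Assumption 3.** For every bus $i$ and every $r\ge1$, at most $\Lambda r^d$ buses lie within distance $r$ of $i$.

Assumption 3 holds, for example, if the buses have bounded density in $\mathbb R^d$ and the lines have bounded length. Since $\Lambda$ is arbitrary, Assumption 2 allows any fixed level of damping, however small relative to inertia and susceptance.

We call an initial condition *admissible* if

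$$\eta(0)=\eta^*+\mathcal I^T\theta^0\tag{6}$$

for a vector $\theta^0$ of bus angle errors, which in Mode 2 must be constant on $H_e$. By (1b) and (5), $\dot\eta$ always lies in the subspace formed by these vectors $\mathcal I^T\theta^0$. Hence only admissible initial conditions can converge to $x^*$. The other errors are measured by

$$\mathcal E(x)=\max\big\{\|\omega-\omega^*\|,\ \|Q_e(p^G-p^{G*})\|,\ |\bar T-\bar T^*|,\ \|Q_h(h^G-h^{G*})\|\big\}.$$

**Theorem 4 (Size-independent stability).** There are constants $\epsilon_0,C_0>0$, depending only on $\Lambda$ and $d$, with the following property. Let the network (1)–(3), with (4) or (5), satisfy Assumptions 1–3. Let the initial condition be admissible, with

$$\epsilon:=\max\{\|\theta^0\|,\mathcal E(x(0))\}\le\epsilon_0.$$

Then $x(t)\to x^*$. Moreover, for all $t\ge0$ we have $\|\eta(t)\|<\pi/2$ and

$$\|\eta(t)-\eta^*\|\le C_0\epsilon,\qquad \mathcal E(x(t))\le C_0\,\epsilon\,\frac{\log(2+t)}{1+t}.\tag{7}$$

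**Remark 5.** The initial temperatures are restricted only through their average. No uniform rate is claimed for individual temperatures or line angles, and the constants are not optimized. After a permanent load step, $\epsilon$ is measured from the new equilibrium, so it includes the shift in bus angles caused by the step.

Every individual network in [1] satisfies Assumptions 2 and 3 for some $\Lambda$. Theorem 4 therefore contains the stability theorem of that paper.

**Corollary 6.** Under Assumptions 1–3, every solution starting in a sufficiently small open neighbourhood of $x^*$, admissible or not, converges to an equilibrium.

## V. Power Sharing in the Combined Heat and Power Network

At equilibrium, the marginal costs $Q_{e,jj}p_j^G$ of all generators coincide. So do the marginal costs $Q_{h,jj}h_j^G$ of all conventional heat sources. In Mode 2, the former are $m$ times the latter. These are the conditions for optimal sharing that underlie [1, Proposition 6 and Theorem 7]. The next result bounds how quickly they are restored after a temporary disturbance affecting the whole grid.

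**Corollary 7 (Recovery of power sharing).** Let Assumptions 1–3 hold and let the network be at $x^*$ at time $-1$. During $[-1,0)$, let the loads undergo piecewise continuous changes with $\|\Delta p^L\|\le\delta$ and $|\mathbf 1^T\Delta h^L|\le\delta\mathcal V$, after which they return to their original values. There are $\delta_0,C>0$, depending only on $\Lambda$ and $d$, such that $\delta\le\delta_0$ implies $x(t)\to x^*$ and

$$|Q_{e,ii}p_i^G-Q_{e,jj}p_j^G|,\quad |Q_{h,kk}h_k^G-Q_{h,ll}h_l^G|\ \le\ C\delta\,\frac{\log(2+t)}{1+t}$$

for all $t\ge0$, $i,j\in N_e^G$ and $k,l\in E_h^G$. In Mode 2, the same bound holds for $|Q_{e,ii}p_i^G-mQ_{h,kk}h_k^G|$.

## VI. Sharpness of the Results

**Proposition 8.** The following statements hold in Mode 1.

1. For $d=1$ and a suitable $\Lambda$, Theorem 4 becomes false if $\log(2+t)/(1+t)$ is replaced by any function that is $o(1/t)$.
2. There are constants $\Lambda,C,\alpha>0$ and arbitrarily large tree networks of maximum degree three with the following properties. Each satisfies Assumptions 1 and 2, and has an admissible initial condition with $\epsilon\le Cn^{-\alpha}$ whose solution converges to no equilibrium.

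The second statement shows that, on general graphs, the neighbourhood in [1, Theorem 5] can indeed shrink as the network grows.

## VII. Conclusion

For lossless grids of polynomial growth, with uniform local parameters and a fixed angle margin, both heat pump schemes of [1] tolerate errors of a fixed size at all buses simultaneously. Frequency and power sharing then recover at a rate that is independent of the network size and optimal up to a logarithm. The conclusion can fail under exponential growth. Growth between polynomial and exponential remains open.

## Appendix

We first show that accelerations become small relative to frequency errors. This permits a weighted Lyapunov function that is exponential in the frequency, and which yields the decay rate. The accelerations are then integrable in time, so a maximum principle bounds the angles.

Several tools are classical. Exponential spatial weights come from heat kernel estimates [13], and the correction of a convex function by an energy term follows the idea of entropy extensions for relaxation systems [14]. We also use Picone's inequality and Landau–Kolmogorov interpolation. The tree example exploits the known dependence of $L^p$ spectra on volume growth, for which see [15].

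In Appendices A–F, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and $d$ and may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

### A. A common form for the two modes

Put $\nu=\omega-\omega^*$ and $\theta(t)=\theta^0+\int_0^t\nu$. Then $\eta-\eta^*=\mathcal I^T\theta$. Define

$$f_e(\xi)=B_e\big(\sin(\eta_e^*+\xi)-\sin\eta_e^*\big),\qquad F=\mathcal If(\mathcal I^T\theta).$$

At a generator bus, set $k_j=1/Q_{e,jj}$ and $q_j=-Q_{e,jj}(p_j^G-p_j^{G*})$, and write $\langle q_j\rangle=q_j$. At a bus without sources, $k_j=0$, there is no variable $q_j$, and all brackets $\langle\cdot\rangle$ are zero.

In Mode 1, absorb $a_{1,j}$ into $D_j$ and put $\mathcal H=\emptyset$.

In Mode 2, add isolated auxiliary buses to $H_e$ to obtain a set $\mathcal H$ with $|\mathcal H|=\lceil\Lambda\mathcal V\rceil$. Give every $j\in\mathcal H$ the common angle and frequency errors of the converter buses, and set

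$$M_j=\frac{\mathcal V}{mC_o|\mathcal H|},\qquad D_j=0,\qquad k_j=\frac{\kappa}{mC_o|\mathcal H|},\qquad q_j=-mQ_h(h^G-h^{G*}).$$

Here $q_j$ is a vector indexed by $l\in E_h^G$, and $\langle\cdot\rangle$ is the average with weights $1/(\kappa Q_{h,ll})$.

Let $\Pi$ replace the entries of a vector on $\mathcal H$ by their mean and leave the other entries unchanged. Multiplying (2) by $\mathbf 1^T$ gives $\mathcal V\dot{\bar T}=\mathbf 1^T(h^G+h^P-h^L)$. In both modes we therefore obtain

$$\dot\theta_j=\nu_j,\qquad M_j\dot\nu_j=-D_j\nu_j-k_j\langle q_j\rangle-g_j,\qquad \tau\dot q_j=\nu_j\mathbf 1-q_j,\qquad g=\Pi F.\tag{8}$$

The symbol $\tau$ denotes the relevant time constants, and products of vectors are entrywise. By Assumption 2, $\mu_j=D_j+k_j\asymp1$ at every bus. Also $M_j\asymp1$, except at buses without sources where $M_j=0$. From (8),

$$\mu_j\nu_j=-g_j-M_j\dot\nu_j+k_j\langle\tau\dot q_j\rangle.\tag{9}$$

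Let $y=(\theta,\nu,q)$. Where $M_j=0$, the variable $\nu_j=-g_j/\mu_j$ is omitted from the state. We always work in the invariant subspace where all buses in $\mathcal H$ have the same state.

Equation (8) then reads $\dot y=X(y)$ with $X(0)=0$. Degrees are bounded by Assumption 3, and averaging does not increase the maximum norm. Hence the derivatives of $X$ of each positive order are bounded in that norm, uniformly over the networks considered. In particular, solutions exist for all time and

$$\|y(t)\|+\|\dot y(t)\|\le Ce^{Ct}\epsilon.\tag{10}$$

Put $\Theta_0=1/(4\Lambda)$. While $\|\theta\|\le\Theta_0$, we have $\|\eta\|\le\pi/2-1/(2\Lambda)$. In this range,

$$a_e(t):=B_e\cos\eta_e(t)\asymp1,\qquad f_e(\xi)/\xi\asymp1.$$

### B. A weighted dissipation inequality

Fix a bus $o\in N_e$ and $\gamma\in(0,1]$. Let $w_j'=e^{-\gamma\operatorname{dist}(j,o)}$, which is zero at auxiliary buses. Assumption 3 gives $\Gamma:=\sum_jw_j'\le C\gamma^{-d}$. Define

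$$w_j=w_j'+\frac{\Gamma}{\gamma^2|\mathcal H|}\,e^{-\gamma\operatorname{dist}(j,\mathcal H)},$$

omitting the second term in Mode 1. With $b=2d+2$, we have

$$w_o\ge1,\qquad W:=\sum_jw_j\le C\gamma^{-b},\qquad w_i\le e^\gamma w_j\ \text{ for adjacent }i,j.\tag{11}$$

The second term of $w$ controls the long-range coupling that $\bar T$ creates between converters. Let bars denote means over $\mathcal H$. For $j\in\mathcal H$ we have $\bar w'\le\gamma^2w_j$, $\bar w\le2w_j$ and $(w_j-\bar w)^2\le(w_j')^2+(\bar w')^2$. Hence

$$\sum_{\mathcal H}\frac{(w_j-\bar w)^2}{w_j}\le2\Gamma\le2\gamma^2\sum_{\mathcal H}w_j.$$

For any vector $G$, and any $\zeta$ that is constant on $\mathcal H$, the Cauchy–Schwarz inequality now gives

$$\Big|\sum_jw_j\zeta_j(G-\Pi G)_j\Big|=\Big|\sum_{\mathcal H}(w_j-\bar w)\zeta_jG_j\Big|\le\sqrt2\,\gamma\Big(\sum_{\mathcal H}w_j\zeta_j^2\Big)^{1/2}\Big(\sum_{\mathcal H}w_jG_j^2\Big)^{1/2}.\tag{12}$$

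Let $A(t)$ be the Jacobian of $X$ at $y(t)$. For $Y=(u,v,z)$, the equation $\dot Y=A(t)Y$ is

$$\dot u_j=v_j,\qquad M_j\dot v_j=-D_jv_j-k_j\langle z_j\rangle-\hat g_j,\qquad\tau\dot z_j=v_j\mathbf 1-z_j,\tag{13}$$

where $\xi=\mathcal I^Tu$, $\hat F=\mathcal I(a\xi)$ and $\hat g=\Pi\hat F$. As before, $v_j=-\hat g_j/\mu_j$ when $M_j=0$.

Let $\Phi(u)=e^{\lambda u}$ with $\lambda>0$, or let $\Phi(u)=u^2/2$ with $\lambda=0$. In both cases

$$\Phi''>0,\qquad(\Phi')^2\le2\Phi\Phi'',\qquad|\Phi'''|\le\lambda\Phi''.$$

Write $\Phi_j=\Phi(u_j)$, and similarly for derivatives. For a constant $K$ to be chosen, define at each bus

$$\pi_j=M_jv_j-k_j\langle\tau z_j\rangle,\qquad S_j=\tfrac K2\big(M_jv_j^2+\mu_j\langle\tau z_j^2\rangle\big)-2M_jv_j\langle\tau z_j\rangle,$$

$$\psi_j=\mu_j\Phi_j+\Phi_j'\pi_j+\Phi_j''S_j.$$

On each line $e=(i,j)$, define

$$\rho_e=\int_0^1\Phi''(u_j+s\xi_e)\,ds,\qquad\psi_e=\tfrac K2a_e\rho_e\xi_e^2,\qquad w_e=w_i.$$

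Finally, put

$$\Psi=\sum_jw_j\psi_j+\sum_ew_e\psi_e,\qquad\mathcal D=\sum_jw_j\Phi_j''\big(v_j^2+\langle z_j^2\rangle\big)+\sum_ew_e\rho_e\xi_e^2.$$

**Lemma 9.** There are $K,c_0>0$, depending only on $\Lambda$ and $d$, such that

$$\psi_j\asymp\Phi_j+\Phi_j''\big(M_jv_j^2+\langle z_j^2\rangle\big).\tag{14}$$

Moreover, the derivative of $\Psi$ along (13) satisfies

$$\dot\Psi\le-c\mathcal D+C\gamma\Psi\tag{15}$$

whenever $\|\theta\|\le\Theta_0$, $\gamma\lambda\|u\|\le1$, and each of $\gamma$, $\|\nu\|$, $\lambda\|v\|$, $\lambda\|z\|$ is at most $c_0$.

*Proof.* We choose $K$ large first and $c_0$ small afterwards. Since $|\Phi_j'\pi_j|\le\frac12\mu_j\Phi_j+\Phi_j''\pi_j^2/\mu_j$, estimate (14) holds for large $K$.

*Bus terms.* Omit the index $j$. Equation (13) gives $\dot\pi=-\mu v-\hat g$. Put

$$E=v\pi+\dot S+(Kv-2\langle\tau z\rangle)\hat g.$$

At a bus without sources, $E=(M-K\mu)v^2$. At every other bus,

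$$E=-Mv^2+2Mv\langle z\rangle+(2D-k)v\langle\tau z\rangle+2k\langle z\rangle\langle\tau z\rangle-K\big(Dv^2-Dv\langle z\rangle+\mu\langle z^2\rangle\big).$$

The last parenthesis is at least $\frac34\mu\langle z^2\rangle$. By Young's inequality, in both cases

$$E\le-c_1\big(v^2+K\langle z^2\rangle\big)\tag{16}$$

for all large $K$, with $c_1>0$ independent of $K$.

Set $\zeta=\Phi'+\Phi''(Kv-2\langle\tau z\rangle)$. Differentiation gives $\dot\psi=\Phi''E-\zeta\hat g+\Phi'''vS$. Since $|\Phi'''v|\le c_0\Phi''$, for small $c_0$ we get

$$\dot\psi_j\le-\tfrac{c_1}2\Phi_j''\big(v_j^2+K\langle z_j^2\rangle\big)-\zeta_j\hat g_j.\tag{17}$$

*Line terms.* Omit the index $e=(i,j)$. We have $\Phi_i'-\Phi_j'=\rho\xi$, and therefore $\Phi_i''v_i-\Phi_j''v_j=\frac d{dt}(\rho\xi)$. It follows that

$$\dot\psi_e-a\xi(\zeta_i-\zeta_j)=-a\rho\xi^2+\tfrac K2(\dot a\rho-a\dot\rho)\xi^2+2a\xi\big(\Phi_i''\langle\tau z_i\rangle-\Phi_j''\langle\tau z_j\rangle\big).$$

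Here $|\dot a|\le2\Lambda c_0$ and $|\dot\rho|\le c_0\rho$. The total variation of $\Phi''$ between $u_i$ and $u_j$ is at most $\lambda|\xi|\rho$. At either endpoint $l$ of the line, this yields

$$\Phi_l''\le(1+\lambda|\xi|)\rho\le3\rho/\gamma,\qquad\Phi_l''\le\sqrt{\Phi_l''\rho}+\lambda|\xi|\rho.\tag{18}$$

For the second bound, consider separately $\Phi_l''\le\rho$ and $\Phi_l''>\rho$. That bound implies

$$2a|\xi|\Phi_l''|\langle\tau z_l\rangle|\le\big(\tfrac18+2\Lambda c_0\big)a\rho\xi^2+8\Lambda^3\Phi_l''\langle z_l^2\rangle.$$

For small $c_0$ we conclude that

$$\dot\psi_e\le a\xi(\zeta_i-\zeta_j)-\tfrac12a\rho\xi^2+8\Lambda^3\big(\Phi_i''\langle z_i^2\rangle+\Phi_j''\langle z_j^2\rangle\big).\tag{19}$$

*Summation.* Degrees and ratios of adjacent weights are bounded. For large $K$, the last term of (19) is therefore absorbed by (17). Thus $\dot\Psi\le-c\mathcal D+\mathcal R$, where

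$$\mathcal R=\sum_{e=(i,j)}(w_j-w_i)a_e\xi_e\zeta_j+\sum_jw_j\zeta_j(\hat F-\Pi\hat F)_j.$$

Use $|w_j-w_i|\le2\gamma w_j$ in the first sum and (12) in the second. Since $\zeta_j$ and $\Phi_j''$ are constant on $\mathcal H$,

$$|\mathcal R|\le C\gamma\Big(\sum_j\frac{w_j\zeta_j^2}{\Phi_j''}\Big)^{1/2}\Big(\sum_{e=(i,j)}w_e(\Phi_i''+\Phi_j'')\xi_e^2\Big)^{1/2}\le C\sqrt{\gamma(\Psi+\mathcal D)\mathcal D}.$$

The last step uses (14) and the first bound in (18). Young's inequality and $\gamma\le c_0$ give (15). ∎

### C. Accelerations are small relative to frequency errors

**Lemma 10.** There is $\beta>0$, depending only on $d$, such that the following holds for all $t\ge C$. If $\|\theta\|\le\Theta_0$ and $\|\dot y\|\le\sigma\le t^{-1/2}$ throughout $[t/2,t]$, then

$$\|\dot\nu(t)\|+\|\dot q(t)\|\le C\sigma t^{-\beta}.$$

*Proof.* Put $\ell=b+1$, $L=t^{1/(2\ell+2)}$ and $\gamma=1/L$. We work on $[t-L,t]$. Repeated differentiation of $\dot y=X(y)$ gives, for $1\le i\le\ell+2$,

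$$\|y^{(i)}\|\le C\sigma,\qquad y^{(i+1)}=Ay^{(i)}+r_i,\qquad\|r_i\|\le C\sigma^2.$$

The last bound holds because every term of $r_i$ contains at least two factors that are derivatives of $y$.

Take $\Phi=u^2/2$. Then $\Psi$ is a quadratic form, and

$$\Psi(Y)\asymp\sum_jw_j\big(u_j^2+M_jv_j^2+\langle z_j^2\rangle\big).$$

Since $\bar w\le2w_j$ on $\mathcal H$, we have $\sum_jw_j\hat g_j^2\le2\sum_jw_j\hat F_j^2\le C\mathcal D(Y)$. Equation (13) then gives $\Psi(AY)\le C\mathcal D(Y)$.

Write $\Psi_i=\Psi(y^{(i)})$. It follows that $\Psi_{i+1}\le C\mathcal D(y^{(i)})+CW\sigma^4$. The forcing $r_i$ contributes at most $CW\sigma^3$ to $\dot\Psi_i$. By Lemma 9, for some $c_2>0$,

$$\dot\Psi_i\le-c_2\Psi_{i+1}+C\gamma\Psi_i+CW\sigma^3,\qquad1\le i\le\ell+1.$$

Let $s\in[0,L]$ be the time elapsed since $t-L$, and set

$$\Xi=\sum_{i=0}^{\ell}\frac{(c_2s)^i}{i!}\Psi_{i+1}.$$

The negative terms cancel the derivatives of the coefficients, so $\dot\Xi\le C\Xi/L+CW\sigma^3L^\ell$. Since $\sigma L^{\ell+1}\le1$, Gronwall's inequality gives $\Xi\le CW\sigma^2$. By (11), for $s\ge L/2$,

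$$|\nu_o^{(\ell)}|^2\le C\Psi_{\ell+1}\le CL^{b-\ell}\sigma^2=C\sigma^2/L.$$

On any interval of length $h$, a $C^\ell$ function $\varphi$ satisfies

$$\sup|\varphi'|\le C_\ell\big(h^{-1}\sup|\varphi|+h^{\ell-1}\sup|\varphi^{(\ell)}|\big).$$

This follows from Taylor's formula and the equivalence of norms on polynomials of degree below $\ell$. Apply it to $\nu_o$ with $h=L^{1/(2\ell)}$. Since $o$ is arbitrary,

$$\|\dot\nu\|\le C\sigma t^{-\beta}\quad\text{on }[t-L/2,t],\qquad\beta=\frac1{4\ell(\ell+1)}.$$

Finally, $\tau\ddot q_j=\dot\nu_j\mathbf 1-\dot q_j$ gives $\|\dot q(t)\|\le\sigma e^{-cL}+C\sigma t^{-\beta}$, which proves the claim. ∎

### D. Decay of the frequency errors

For $0<\Theta\le\Theta_0$ and $R\ge1$, put $\sigma(t)=R^2\Theta\log t/t$.

**Lemma 11.** There are $R$ and $t_1$, depending only on $\Lambda$ and $d$, with the following property. If $t\ge t_1$ and

$$\|\theta(s)\|\le\Theta,\qquad\|\dot y(s)\|\le\sigma(s)\tag{20}$$

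for all $s\in[t/4,t]$, then

$$\|\dot y(t)\|\le\tfrac12\sigma(t),\qquad\|\dot\nu(t)\|+\|\dot q(t)\|\le C\sigma(t)t^{-\beta}.$$

*Proof.* Fix $t$ and write $\sigma=\sigma(t)$. The constants $c,C$ below are independent of $R$ and $\Theta$. The required size of $t$ may depend on $R$, but not on $\Theta$.

For large $t$, we have $\|\dot y\|\le4\sigma\le t^{-1/2}$ on $[t/4,t]$. Lemma 10 gives

$$\|\dot\nu\|+\|\dot q\|\le C\sigma t^{-\beta}\quad\text{on }[t/2,t].\tag{21}$$

It remains to prove $\|\nu(t)\|\le\sigma/2$.

The function $Y=\dot y=(\nu,\dot\nu,\dot q)$ solves (13). Choose

$$\Phi(u)=e^{\lambda u},\qquad\lambda=\frac{R\log t}{\sigma},\qquad\gamma=\frac1t.$$

For large $t$, the bound $\|\nu\|\le4\sigma$ and (21) imply all hypotheses of Lemma 9 on $[t/2,t]$. We next bound $\mathcal D$ from below on this interval.

Put $\chi_j=2\Theta-\theta_j\in[\Theta,3\Theta]$ and $\phi_j=\sqrt{w_j}\,e^{\lambda\nu_j/2}$. On a line $e=(i,j)$ we can write $f_e=-\tilde a_e(\chi_i-\chi_j)$ with $0\le\tilde a_e\le\Lambda$. The arithmetic–geometric mean inequality gives Picone's inequality

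$$(\chi_i-\chi_j)\Big(\frac{\phi_i^2}{\chi_i}-\frac{\phi_j^2}{\chi_j}\Big)\le(\phi_i-\phi_j)^2.$$

By Cauchy–Schwarz, $(e^{\lambda\nu_i/2}-e^{\lambda\nu_j/2})^2\le\frac14\rho_e\xi_e^2$. Together with (11), this gives $(\phi_i-\phi_j)^2\le\frac12w_e\rho_e\xi_e^2+C\gamma^2\phi_j^2$. Summing over lines, we obtain

$$-\sum_jF_j\phi_j^2/\chi_j\le C(\mathcal D+\gamma\Psi).$$

Apply (12) with $\zeta_j=e^{\lambda\nu_j}/\chi_j$ and $G=F$. Since $\|F\|\le C\Theta$, replacing $F$ by $g=\Pi F$ changes the left side by at most $C\gamma\Psi$. Hence

$$-\sum_jg_j\phi_j^2/\chi_j\le C(\mathcal D+\gamma\Psi).\tag{22}$$

If $\nu_j\ge\sigma/4$, then (9) and (21) give $-g_j/\chi_j\ge c\sigma/\Theta$. At all other buses, $\phi_j^2\le w_jt^{R/4}$ and $|g_j|/\chi_j\le C$. We also have $\sigma/\Theta\le1$ for large $t$, and $\Psi\le C(\sum_j\phi_j^2+\mathcal D)$ by (14). Thus (22) implies

$$\frac\sigma\Theta\Psi\le C\big(\mathcal D+\gamma\Psi+Wt^{R/4}\big).$$

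Insert this into (15). Since $\sigma/\Theta=\gamma R^2\log t$, for large $t$ we get

$$\dot\Psi\le-cR^2\frac{\log t}{t}\Psi+Ct^{b+R/4}\quad\text{on }[t/2,t].$$

At time $t/2$ we have $\lambda\|\dot y\|\le4R\log t$. Hence $\Psi(t/2)\le CW(1+R\log t)^2t^{4R}\le t^{b+1+4R}$ for large $t$. Integration gives

$$\Psi(t)\le t^{b+1+4R-cR^2/2}+Ct^{b+1+R/4}.$$

Fix $R\ge\max\{8/c,\,4(b+2)\}$. For large $t$,

$$e^{\lambda\nu_o(t)}\le C\Psi(t)\le t^{b+2+R/4}\le t^{R/2},$$

which means $\nu_o(t)\le\sigma/2$. The function $-y$ solves (8) with $\eta^*$ replaced by $-\eta^*$, so also $-\nu_o(t)\le\sigma/2$. The bus $o$ was arbitrary. ∎

### E. Proof of Theorem 4

*Uniform bounds.* If $\epsilon=0$, then $y\equiv0$ and the bounds below are trivial. Otherwise, take $t_0\ge\max\{t_1,12\}$, to be fixed shortly. By (10), there is $C_1=C_1(\Lambda,d,t_0)$ such that, with $\Theta=C_1\epsilon$,

$$\|\theta\|\le\Theta/4\ \text{ on }[0,t_0],\qquad\|\dot y(s)\|\le\sigma(s)/2\ \text{ on }[t_0/4,t_0].$$

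Put $\epsilon_0=\Theta_0/C_1$. Let $t^*>t_0$ be the supremum of the times $t$ for which (20) holds on $[t_0/4,t]$. Lemma 11 applies at every $t\in[t_0,t^*)$.

At a bus $j$ where $\theta$ is maximal, $F_j\ge0$. If this bus belongs to $\mathcal H$, then $\theta$ is maximal on all of $\mathcal H$. In either case $g_j\ge0$, and (9) gives $\dot\theta_j\le C\sigma(t)t^{-\beta}$. The same argument applies to the minimum. Integrating the upper Dini derivative of $\|\theta\|$ yields

$$\|\theta(t)\|\le\frac\Theta4+CR^2\Theta\int_{t_0}^\infty\frac{\log s}{s^{1+\beta}}\,ds.$$

Here $C$ does not depend on $t_0$ or $\Theta$. Fix $t_0$ so that the right side is at most $\Theta/2$.

Both inequalities in (20) now hold up to $t^*$ with their right sides halved. Continuity forces $t^*=\infty$. Since $q_j=\nu_j\mathbf 1-\tau\dot q_j$, for all $t\ge0$ we have

$$\|\theta(t)\|\le C_1\epsilon\le\Theta_0,\qquad\|\dot y(t)\|+\|q(t)\|\le C\epsilon\frac{\log(2+t)}{1+t}.\tag{23}$$

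This proves the bounds on $\eta$ in both modes, and all of (7) in Mode 2.

*Heating variables in Mode 1.* The pair $v=\bar T-\bar T^*$, $z=-Q_h(h^G-h^{G*})$ obeys the last two equations of (13), with

$$M=1,\qquad D=0,\qquad k=\frac\kappa{\mathcal V},\qquad\hat g=-\frac{C_o}{\mathcal V}\sum_{j\in H_e}a_{1,j}\nu_j.$$

Assumption 2 gives $|\hat g|\le C\|\nu\|$. We also have $-v\pi\le C\langle z^2\rangle$, with $C$ independent of $K$. For large $K$, inequality (16) therefore gives $\dot S\le-cS+C\|\nu\|^2$, where $S\asymp v^2+\langle z^2\rangle$.

Convolution with $e^{-ct}$ preserves a bound by $\log(2+t)/(1+t)$, or by its square, up to a constant. Hence $v$ satisfies the bound in (7). So does every entry of $z$, because $\tau\dot z=v\mathbf 1-z$.

*Convergence of the full state.* We may now use constants that depend on the network. By (9) and (23), $g\to0$. Since $\theta$ is bounded and $\Pi\theta=\theta$,

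$$c\sum_e(\eta_e-\eta_e^*)^2\le\theta^TF=\theta^Tg\to0.$$

Thus $\eta\to\eta^*$, and all heat injections converge to their equilibrium values. With $\tilde T=T-T^*$, equation (2) gives

$$\frac d{dt}\,\tfrac12\tilde T^TV\tilde T\le-\tilde T^TA_h\tilde T+o(1)\|\tilde T\|.$$

The quadratic form $\tilde T^TA_h\tilde T+(\mathbf 1^TV\tilde T)^2$ is positive definite, and $\mathbf 1^TV\tilde T\to0$. The right side is therefore at most $-c'\tilde T^TV\tilde T+o(1)$ for some $c'>0$. Hence $\tilde T\to0$. ∎

### F. Proofs of the corollaries

*Proof of Corollary 6.* Let $\mathcal U=\{\theta:\Pi\theta=\theta,\ \mathbf 1^T\theta=0\}$. We seek $\theta^0\in\mathcal U$ such that $\eta^{**}=\eta(0)-\mathcal I^T\theta^0$ satisfies

$$\Pi\mathcal I\big(B(\sin\eta^{**}-\sin\eta^*)\big)=0.$$

The left side takes values in $\mathcal U$. At $\eta(0)=\eta^*$ and $\theta^0=0$, its derivative in $\theta^0$ is $-\Pi\mathcal I\operatorname{diag}(B\cos\eta^*)\mathcal I^T$. This is negative definite on $\mathcal U$. The implicit function theorem gives a solution $\theta^0$ that tends to zero as $\eta(0)\to\eta^*$.

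Replacing $\eta^*$ by $\eta^{**}$ preserves the power balance at each bus governed by (1a), and preserves the total heat pump power. The range of $A_h$ is $\mathbf 1^\perp$ and its kernel is spanned by $\mathbf 1$. Hence (2) has a corresponding stationary profile $T^{**}$ with average $\bar T^*$.

Thus $(\eta^{**},\omega^*,p^{G*},T^{**},h^{G*})$ is an equilibrium for which $x(0)$ is admissible. If $x(0)$ is close enough to $x^*$, Theorem 4 applies to this equilibrium with $2\Lambda$ in place of $\Lambda$. ∎

*Proof of Corollary 7.* The load changes add a term of norm at most $C\delta$ to $\dot y=X(y)$. In Mode 1 they also add such a term to the equation for $\bar T$. By Gronwall's inequality on $[-1,0]$, the state at time $0$ is admissible with $\epsilon\le C\delta$. The result follows from (7) and the equilibrium relations stated in Section V. ∎

### G. Proof of Proposition 8

In Mode 1 the heating system does not act on the grid, so we attach any fixed heating system through one pump. We take no controlled generators, $p^L=0$, $h^L=0$ and $p_{ij}^{\rm nom}=B_{ij}\sin\eta_{ij}^*$. The angles $\eta^*$ chosen below then define an equilibrium.

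*Statement 1.* Take a ring with $M_j=\mu_j=B_{ij}=1$ and $\eta^*=0$. For large $n$, let $s_n$ be the smaller root of $s(1-s)=4\sin^2(\pi/n)$, so that $s_n\to0$. The linearization has the solution $\theta_j=e^{-s_nt}\cos(2\pi j/n)$. Its initial size is one, and $\|\nu(t)\|=1/(et)$ at $t=1/s_n$. Any bound proportional to $\epsilon$ passes to the linearization as $\epsilon\to0$. A uniform rate $o(1/t)$ is therefore impossible.

*Statement 2.* Take a rooted binary tree with $M_j=B_{ij}=1$, $\mu_j=\delta$ and zero equilibrium angles. Attach one more bus $\diamond$ by a line directed to the root. This bus has inertia $M_\diamond$ and damping $\delta M_\diamond$. Its line has susceptance $B_\diamond$ and equilibrium angle $\eta_\diamond^*\in(0,\pi/2)$. We consider solutions that are constant on each level of the tree, and write $\theta_k$ for the angle error at depth $k$.

*Step 1: a growing oscillation on the infinite tree.* Put $s=\delta+\mathrm i\sqrt3$ and $P=s^2+\delta s$. Define

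$$\varphi_0=1,\qquad\varphi_1=1+P/2,\qquad2\varphi_{k+1}=(P+3)\varphi_k-\varphi_{k-1}.$$

As $\delta\to0$, the characteristic roots tend to $\pm\mathrm i/\sqrt2$. Fix $\delta\in(0,1]$ such that $|\varphi_k|\le C2^{-k/4}$. Then $\varphi$, as a function on the tree, belongs to $\ell^6$. The function $\theta^{\rm lin}=\varepsilon\operatorname{Re}(e^{st}\varphi)$ solves the linearized equation $\ddot\theta+\delta\dot\theta+\mathcal L\theta=0$, where $\mathcal L$ is the Laplacian of the tree without $\diamond$.

Start the nonlinear system with the initial data of $\theta^{\rm lin}$, and give $\diamond$ the same initial angle and frequency errors as the root. The vector field is globally Lipschitz on $\ell^6\times\ell^6$, so the solution exists for all time. For a small constant $a>0$, set $B_\diamond=a^3$ and define $t_f$ by $\varepsilon e^{\delta t_f}=a$. We take $\varepsilon$ small enough that $t_f\ge5$.

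On the tree, $\varrho=\theta-\theta^{\rm lin}$ solves the linearized equation with zero initial data and a forcing term. Since $|\sin\xi-\xi|\le|\xi|^3/6$, the $\ell^2$ norm of the forcing is at most $C(a^3+\|\varrho\|_2^3)$ on $[0,t_f]$.

The positive function $\chi_k=2^{-k/2}$ satisfies $\mathcal L\chi\ge(3-2\sqrt2)\chi$. By Picone's inequality, $\mathcal L\ge3-2\sqrt2$ on $\ell^2$. The linearized equation is thus exponentially stable on $\ell^2\times\ell^2$. Variation of constants and continuity give $\|\varrho\|_2\le Ca^3$ on $[0,t_f]$ if $a$ is small.

We have $\theta_0^{\rm lin}-\theta_1^{\rm lin}=-\frac\varepsilon2\operatorname{Re}(Pe^{st})$ with $P\ne0$. This lies between $ca$ and $Ca$ on some unit interval $I\subset[t_f-5,t_f]$. Fixing $a$ small, we obtain $g_0\in(0,1)$ such that

$$2\sin(\theta_0-\theta_1)\ge3g_0\quad\text{on }I.\tag{24}$$

Neither $a$ nor $g_0$ depends on $\varepsilon$, $M_\diamond$ or $\eta_\diamond^*$.

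*Step 2: parameters and truncation.* Put $\Omega^2=B_\diamond(1+1/M_\diamond)$. Choose $M_\diamond$ so small that $42\Omega^{-1/2}<g_0$. Then choose $\eta_\diamond^*<\pi/2$ with $\Omega^2(1-\sin\eta_\diamond^*)\le g_0$. All parameters, and hence $\Lambda$, are now fixed independently of $\varepsilon$.

Truncate the tree and the initial data at depth $r$. Let $e_k(t)$ be the largest difference between the states of the finite and infinite systems, over $\diamond$ and all depths up to $k$. Then $e_r(t)\le Ce^{Ct}$, and $e_k(t)\le C\int_0^te_{k+1}$ for $k<r$. On $[0,t_f]$ this gives

$$e_1\le Ce^{Ct_f}\frac{(Ct_f)^{r-1}}{(r-1)!}\le\frac{g_0}4$$

for $r=\lceil C't_f\rceil$, if $C'$ is a sufficiently large constant. The finite network thus satisfies (24) with $2g_0$ in place of $3g_0$. It has $n=2^{r+1}$ buses, and its initial error is at most $C\varepsilon\le Cn^{-\alpha}$ for some $\alpha>0$.

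*Step 3: the solution does not converge.* In the finite network, $\phi=\eta_\diamond-\pi/2$ satisfies $\dot\phi(0)=0$ and

$$\ddot\phi+\delta\dot\phi=\Omega^2(1-\cos\phi)+G(t),\tag{25}$$

where $G=2\sin(\theta_0-\theta_1)-\Omega^2(1-\sin\eta_\diamond^*)$. We have $|G|\le3$ at all times and $G\ge g_0$ on $I$.

Suppose that the solution converges to an equilibrium. Then $\phi$ converges and $\dot\phi\to0$. Take any time at which $\dot\phi\ne0$. If $\dot\phi>0$, follow the solution forward until the velocity first vanishes, possibly at $t=\infty$. If $\dot\phi<0$, follow it backward until the velocity first vanishes.

On the resulting monotone arc, let $U(l)$ be the speed at angular distance $l$ from the end with zero velocity. In both cases (25) gives

$$\frac d{dl}\frac{U^2}2\le3+U-\Omega^2(1-\cos\phi),\qquad U(0)=0.$$

On the part of the arc with $l\le1$, we obtain $\frac12(\max U)^2\le3+\max U$, so $U\le4$. The integral of $1-\cos\phi$ over an interval of length $l\le1$ is at least $l-2\sin(l/2)\ge l^3/25$. Therefore

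$$0\le U(l)^2/2\le7l-\Omega^2l^3/25.$$

Since $\Omega>14$, the arc is shorter than $14/\Omega$, and $U\le14\Omega^{-1/2}$ along it. Hence $|\dot\phi|\le14\Omega^{-1/2}$ at all times. Integrating (25) over $I$ gives $g_0\le42\Omega^{-1/2}$, which contradicts the choice of $\Omega$. ∎
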